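\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\textup{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{A Short Proof of the Herty--Thein Decay Criterion for Diagonal Systems of Linear Hyperbolic Balance Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider boundary feedback for linear hyperbolic balance laws with diagonal principal part on a bounded domain in $\R^d$. Herty and Thein showed that a weighted $L^2$ norm of every $H^s$ solution, $s\geq 1+d/2$, decays exponentially, provided that the weights solve a first order equation, the source obeys a matching one-sided bound, and the feedback returns no more weighted energy than flows out. We give a short proof under the same hypotheses, by pairing scalar transport equations with their adjoints. The resulting estimate for the unweighted norm contains a constant factor that is missing from the original statement. An example of Hamilton--Jacobi type shows that this factor cannot be omitted or, in general, lowered.
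\end{abstract}

\section{Introduction}

Exponentially weighted $L^2$ norms are a standard tool for the boundary stabilization of hyperbolic systems in one space dimension, see \cite{CAB} and the monograph \cite{BC}. Herty and Thein \cite[Theorem 2.1]{HT1} carried this method over to linear systems in several dimensions with diagonal principal part, using one weight for each component. Later work treats symmetric systems with a common weight \cite{HT2}, systems with relaxation \cite{YY}, discretizations \cite{HHMT}, and quasilinear systems with non-characteristic boundary \cite{Yang}.

The proof in \cite{HT1} is an energy calculation for symmetric systems in the tradition of Friedrichs \cite{Fr}. A product rule for matrix quadratic forms splits the derivative of the Lyapunov function into a boundary integral and a volume integral. These are estimated separately, and Gronwall's lemma is applied. The same scheme is used in \cite{HT2} and, for one equation with constant velocity, in \cite[Lemma 2.5]{HHMT}. A compact version of the identity for a general symmetrizer is \cite[(3.7)]{Yang}, while \cite{YY} first derives a pointwise inequality and then integrates it. For the diagonal theorem itself, \cite{HHMT} refers back to the original proof.

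In this note we obtain the theorem from a scalar observation. The squared components of the solution satisfy transport equations. Once the decay rate is built into the weights, the condition on the weights is the adjoint continuity inequality. By the Leibniz rule, the products of squares and weights then add up to a density whose integral cannot increase. No matrix has to be differentiated, no volume integral is left to estimate, and no separate Gronwall step is needed. Weighting by a positive solution of the dual equation is a known idea, which we take from the general relative entropy method of Michel, Mischler and Perthame \cite{MMP}. The argument remains an energy estimate, and our contribution is the shorter route to it.

One point of the original statement needs a correction. In \cite[(2.5)]{HT1} exponential stability is defined with the constant $1$ in front of the exponential, and with that literal definition the last assertion of the theorem is false. We prove the Lyapunov inequality exactly as stated there, together with exponential stability in the usual sense, which the same authors adopt in \cite[Definition 2.3]{HT2}. Section \ref{sec:thm} contains the hypotheses and the theorem, Section \ref{sec:prf} the proof, and Section \ref{sec:app} the example that settles the constant.

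\section{The Stabilization Criterion for Diagonal Systems}\label{sec:thm}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outer unit normal $\bn$, and let $0<T\leq\infty$. A system $\partial_t\bw+\sum_{k=1}^d\mathbf{A}^{(k)}\partial_{x_k}\bw+\bB\bw=0$ with diagonal matrices $\mathbf{A}^{(k)}(\bx)$ has the rows
\begin{equation}\label{eq:sys}
\partial_t w_i+\ba_i\cdot\nabla w_i+(\bB\bw)_i=0\quad\text{in }(0,T)\times\Omega,\qquad i=1,\dots,n,
\end{equation}
where $\ba_i=(A^{(1)}_{ii},\dots,A^{(d)}_{ii})$. We take the fields $\ba_i(\bx)$ to be Lipschitz on $\overline\Omega$ and the real matrix $\bB(\bx)$ to be bounded and measurable. This covers the smooth setting of \cite{HT1}. The condition $\ba_i\neq\mathbf{0}$ imposed there will not be needed.

The outflow and inflow boundaries of the $i$th component are
\[
\Gamma_i^+=\{\bx\in\partial\Omega:\ba_i\cdot\bn\geq0\},\qquad
\Gamma_i^-=\{\bx\in\partial\Omega:\ba_i\cdot\bn<0\}.
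\]
We write $\Gamma_i^-$ as a disjoint union of measurable sets $\mathcal{C}_i$ and $\mathcal{Z}_i$, and prescribe
\begin{equation}\label{eq:data}
w_i=u_i\ \text{ on }\mathcal{C}_i,\qquad w_i=0\ \text{ on }\mathcal{Z}_i,\qquad \bw(0,\cdot)=\bw_0.
\end{equation}
Here $u_i(t,\bx)$ are the controls. The initial value is attained in $L^2(\Omega)^n$, whose norm we denote by $\|\cdot\|$. Exponential stability in $L^2$ means that
\begin{equation}\label{eq:stab}
\|\bw(t)\|\leq K e^{-Ct}\|\bw_0\|,\qquad 0\leq t<T,
\end{equation}
with constants $K,C>0$ that do not depend on the solution. As in \cite{HT1}, the existence of the solution and of the weights is part of the hypotheses.

\begin{thm}[Herty and Thein]\label{thm:main}
Let $s\geq1+d/2$ and let $\bw\in C^1((0,T),H^s(\Omega))^n$ solve \eqref{eq:sys}, \eqref{eq:data}. Let $\mu_1,\dots,\mu_n\in H^s(\Omega)$ and put $\cE=\operatorname{diag}(e^{\mu_1},\dots,e^{\mu_n})$. Suppose that a diagonal matrix $\cD$, which may depend on $\bx$, and numbers $C_L^{(i)}\geq C_L>0$ satisfy
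\begin{align}
\ba_i\cdot\nabla\mu_i+\nabla\cdot\ba_i+\cD_{ii}&=-C_L^{(i)}, && i=1,\dots,n,\label{eq:weight}\\
-\bv^T(\bB^T\cE+\cE\bB)\bv&\leq\bv^T\cD\cE\bv && \text{for all }\bv\in\R^n,\label{eq:source}
\end{align}
almost everywhere in $\Omega$. Suppose also that for $0<t<T$ the controls obey
\begin{equation}\label{eq:feedback}
-\sum_{i=1}^n\int_{\mathcal{C}_i}u_i^2\,e^{\mu_i}\,\ba_i\cdot\bn\,\dd S
\leq\sum_{i=1}^n\int_{\Gamma_i^+}w_i^2\,e^{\mu_i}\,\ba_i\cdot\bn\,\dd S.
\end{equation}
Then $L(t)=\int_\Omega\bw^T\cE\bw\,\dd\bx$ fulfills
\begin{equation}\label{eq:decay}
L'(t)\leq-C_LL(t),\qquad 0<t<T.
\end{equation}
Moreover, \eqref{eq:stab} holds with $C=C_L/2$ and $K=e^{(M-m)/2}$, where $m$ and $M$ are the smallest and the largest value taken by $\mu_1,\dots,\mu_n$ on $\overline\Omega$.
\end{thm}

The endpoint $s=1+d/2$ is included, although $H^s$ then does not embed into $C^1$. Spatial derivatives are therefore weak derivatives, for which the following textbook facts suffice. The space $H^s(\Omega)$ embeds continuously into $X=H^1(\Omega)\cap C(\overline\Omega)$ \cite[Section 1.4.4]{Gr}. The space $X$ contains the Lipschitz functions and is closed under products and under composition with $C^1$ functions. The product rule, the chain rule and the divergence theorem hold in it \cite[Sections 4.2 and 4.3]{EG}. By the embedding, $\partial_t\bw$ is a classical derivative and is continuous on $(0,T)\times\overline\Omega$, so we may differentiate in $t$ under the integral sign.

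\section{Proof of Theorem \ref{thm:main}}\label{sec:prf}

\begin{proof}
Put $\rho_i=e^{\mu_i+C_Lt}$. Multiplying \eqref{eq:weight} by $\rho_i$ and \eqref{eq:sys} by $2w_i$, and using $C_L^{(i)}\geq C_L$, we get
\begin{align}
\partial_t\rho_i+\nabla\cdot(\rho_i\ba_i)&\leq-\cD_{ii}\,\rho_i,\label{eq:dual}\\
\partial_t(w_i^2)+\ba_i\cdot\nabla(w_i^2)&=-2w_i(\bB\bw)_i.\label{eq:primal}
\end{align}
Add $w_i^2$ times \eqref{eq:dual} to $\rho_i$ times \eqref{eq:primal} and sum over $i$. The Leibniz rule and \eqref{eq:source} give
\begin{equation}\label{eq:local}
\partial_t\sum_{i=1}^n\rho_iw_i^2+\nabla\cdot\sum_{i=1}^n\rho_iw_i^2\,\ba_i
\leq-e^{C_Lt}\left(\bw^T\cD\cE\bw+2\bw^T\cE\bB\bw\right)\leq0.
\end{equation}
Integrating over $\Omega$ and using the divergence theorem, we find
\begin{equation}\label{eq:mono}
\frac{\dd}{\dd t}\left(e^{C_Lt}L(t)\right)
\leq-e^{C_Lt}\sum_{i=1}^n\int_{\partial\Omega}w_i^2\,e^{\mu_i}\,\ba_i\cdot\bn\,\dd S\leq0.
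\end{equation}
The last inequality is \eqref{eq:feedback}, because $w_i=u_i$ on $\mathcal{C}_i$ and $w_i=0$ on $\mathcal{Z}_i$. This proves \eqref{eq:decay}. Since $L$ is continuous at $t=0$, \eqref{eq:mono} also yields
\[
e^{m+C_Lt}\|\bw(t)\|^2\leq e^{C_Lt}L(t)\leq L(0)\leq e^M\|\bw_0\|^2.\qedhere
\]
\end{proof}

The case of exact decay, \cite[Corollary 3.5]{HT1}, requires no further calculation.

\begin{cor}
In the setting of Theorem \ref{thm:main}, let $\bB$ be diagonal, $\cD=-2\bB$ and $C_L^{(i)}=C_L$ for all $i$. If equality holds in \eqref{eq:feedback} for all $t$, then $L(t)=e^{-C_Lt}L(0)$.
\end{cor}

\begin{proof}
Each inequality in \eqref{eq:dual}, \eqref{eq:local} and \eqref{eq:mono} is now an equality.
\end{proof}

\begin{rem}
Unlike the product rule for symmetric matrices, the pairing of \eqref{eq:dual} with \eqref{eq:primal} does not rely on the energy being quadratic. Let $\eta\in C^1(\R)$ with $\eta\geq0$ and $\eta(0)=0$, for instance $\eta(v)=|v|^p$ with $1<p<\infty$. Keep \eqref{eq:weight}, replace the squares in \eqref{eq:feedback} by $\eta(u_i)$ and $\eta(w_i)$, and replace \eqref{eq:source} by
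\[
\sum_{i=1}^ne^{\mu_i}\left(\cD_{ii}\,\eta(v_i)+\eta'(v_i)(\bB\bv)_i\right)\geq0\qquad\text{for all }\bv\in\R^n.
\]
If \eqref{eq:sys} is multiplied by $\eta'(w_i)$ instead of $2w_i$, the same lines prove \eqref{eq:decay} for $L=\sum_i\int_\Omega e^{\mu_i}\eta(w_i)\,\dd\bx$.
\end{rem}

\section{Application to a Hamilton--Jacobi Equation}\label{sec:app}

The systems that motivate \cite{HT1} govern the gradient $\bw=\nabla\phi$ of a solution to a linearized Hamilton--Jacobi equation. We use the simplest of them, the case of a constant Hamiltonian gradient \cite[Section 4.3]{HT1}, to examine the constant $K$ in \eqref{eq:stab}.

Let $\Omega$ be the unit ball in $\R^d$, let $|\bc|=1$, and consider $\partial_t\phi+\bc\cdot\nabla\phi=0$. The gradient solves \eqref{eq:sys} with $n=d$, $\ba_i=\bc$ and $\bB=0$. For any $C_L>0$, conditions \eqref{eq:weight} and \eqref{eq:source} hold with
\[
\mu_i(\bx)=-C_L\,\bc\cdot\bx,\qquad\cD=0,\qquad C_L^{(i)}=C_L.
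\]
The controls $u_i=0$ satisfy \eqref{eq:feedback}. Here $M-m=2C_L$, so Theorem \ref{thm:main} gives \eqref{eq:stab} with $C=C_L/2$ and $K=e^{C_L}$.

Fix $0<\varepsilon<1/2$ and a smooth function $g\not\equiv0$ on $\R^d$ supported in the ball of radius $\varepsilon$ about $-(1-2\varepsilon)\bc$. Then
\[
\bw(t,\bx)=(\nabla g)(\bx-t\bc)
\]
is a smooth solution of \eqref{eq:sys} for all $t\geq0$. It vanishes on the inflow boundary, because $|\bx|=1$ and $\bc\cdot\bx<0$ imply $|\bx-t\bc|\geq1$. All hypotheses of the theorem are thus met, as is the condition $\ba_i\neq\mathbf{0}$. Up to time $2-4\varepsilon$ the support of the translated profile stays inside $\Omega$, so
\[
\|\bw(t)\|=\|\bw_0\|>0\qquad\text{for }0\leq t\leq2-4\varepsilon.
\]
Hence \eqref{eq:stab} with $K=1$, which is \cite[(2.5)]{HT1}, fails for every $C>0$. Furthermore, if \eqref{eq:stab} holds for all these solutions with $C=C_L/2$, then $t=2-4\varepsilon$ gives $K\geq e^{C_L(1-2\varepsilon)}$. Letting $\varepsilon\to0$, we obtain $K\geq e^{C_L}$. At the stated rate, the constant in Theorem \ref{thm:main} therefore cannot be lowered in general.

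The constant $1$ is correct for the weighted norm $\sqrt{L}$, as \eqref{eq:mono} shows.

\section{Summary}

Under the hypotheses \eqref{eq:weight}--\eqref{eq:feedback} of Herty and Thein, the decay of their Lyapunov function for linear diagonal systems follows from one pairing of scalar equations and one application of the divergence theorem. The argument covers the whole range $s\geq1+d/2$. It gives exponential stability in $L^2$ with rate $C_L/2$ and factor $e^{(M-m)/2}$, and a constant transport example shows that this factor is sharp.

\end{document}
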